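\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\price}{\operatorname{price}}

\begin{document}
\title{Optimal Robustness of Matching Schemes against Connected Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Tokuda showed that regional matching can withstand more block-shaped noise than global matching. We determine, up to absolute constant factors, how much concentrated noise the best of all decision rules can withstand, when ``concentrated'' means only ``connected''. The image is a sufficiently large square grid of independent cells, all drawn from one of two known laws. An adversary inspects it and rewrites one connected set of cells. For every pair of laws we give an explicit formula for the breakdown point. Its order lies between the Hellinger distance $H$ and $H\log^{1/4}(2/H)$, and both ends occur. Regional matching by likelihood ratios always reaches the order $H$.

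For votes with a small margin $\delta$ the breakdown point has order $\delta\log^{1/4}(1/\delta)$, and an explicit multiscale regional rule attains it. National voting accommodates only $O(\delta)$. The same limit holds for every majority of regional majorities with one vote per region, whatever the shapes of the regions.
\end{abstract}

\section{Introduction}

Suppose that a procedure $G$ must decide which of two candidates an image shows, or which of them a nation prefers. One can apply $G$ once, to everything. One can also apply it to each of many regions and follow the majority of the answers, as an electoral college does. Chen and Tokuda \cite{CT} call the second procedure $r(G)$. They showed that in a close election it survives more noise than $G$ if the noise comes in square blocks. They conjectured that this remains so when $G$ is a general matching procedure instead of a vote count. Later work refined the comparison and treated more candidates \cite{CT05,Chen}.

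Behind that comparison is a larger question. Clutter and occlusion are not scattered over an image: they hang together. How much robustness does this fact alone make possible, and does regional matching collect all of it? Square blocks are a narrow model here. One of the examples in \cite{CT} is a scene viewed through the branches of a tree, which form a connected set but may be thin everywhere.

The aim of this paper is to answer the question for independent cells. The noise may occupy any connected set, and its position and content may both depend on the image. Let the two possible laws of a cell be $(1+\rho)M$ and $(1-\rho)M$, where $M$ is their average. We prove that, in a large enough image, the largest fraction of noise that any rule can accommodate has order
\[
\Psi=\Big(\sum_{j\ge0}\big(\E_M[\rho^2;\,|\rho|\le 2^{-j}]\big)^2\Big)^{1/4}.
\]
The term $j=0$ alone gives the Hellinger distance, up to a constant, and ordinary regional matching reaches that order. The other terms can add an unbounded factor. To collect it we hold regional elections at many scales, and let each candidate pay to annul thin curved strips of cells. To show that nothing more can be collected, we couple images of the two candidates so that they differ only on a small connected set.

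Without geometric restrictions on the noise, the breakdown point is governed by the total variation distance; see Huber \cite{Huber}, and \cite{VPJ} for recent work. Gains from corruption that comes in known batches are studied in \cite{QV}. The closest work on unknown thin shapes is that of Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} and of Chatterjee and Zeitouni \cite{CZ}. They detect a path crossing an $n\times n$ Gaussian field once its mean is raised by a large multiple of $(\log n)^{-1/2}$. Their path and its mean are fixed before the field is drawn, so these results do not cover noise that adapts to the image. The size of a smallest connected set containing the differences of two images is essentially the lamplighter metric, whose embeddings are studied in \cite{ACCNNW}. We know of no earlier determination of the breakdown point for connected noise, even for votes.

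Several tools are borrowed. That a curve of finite length is nearly straight at most scales is the principle behind Jones's travelling salesman theorem \cite{Jones}. Weighing curves against noise over many scales goes back to Leighton and Shor \cite{LS}. Our random curve is a relative of the unpredictable paths of \cite{BPP,HM}, which were used in \cite{ACHZ}. The device that turns a martingale into two Gaussian vectors is due to Maurey and appears in \cite{EL}.

The paper is organized as follows. Section~\ref{sec:th} sets up the model, states the main theorem, and proves its two halves. Section~\ref{sec:cd} draws consequences, including those for thick noise and for estimation. Section~\ref{sec:flag} returns to the black and white flags of \cite{CT} and shows that no redrawing of the regions makes a majority of majorities optimal.

\section{Theorems}\label{sec:th}

\subsection{Notations}

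The nation, or image, is $\Lambda=\{0,\dots,n-1\}^2$, with $N=n^2$ cells. Two cells are adjacent if they share a side. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Let $P\ne Q$ be probability laws on a standard Borel space of features. Put $M=(P+Q)/2$ and write $P=(1+\rho)M$, $Q=(1-\rho)M$. Then $|\rho|\le1$ and $\E_M\rho=0$. Define
\[
V(t)=\E_M[\rho^2;\,|\rho|\le t],\qquad s_j=V(2^{-j}),\qquad H^2=s_0,\qquad \Psi^4=\sum_{j\ge0}s_j^2 .
\]
The quantity $H$ is the Hellinger distance up to a constant, because
\begin{equation}\label{eq:hell}
H^2/2\le 1-\E_M\sqrt{1-\rho^2}\le H^2 .
\end{equation}
The total variation distance is $d_{TV}=\E_M|\rho|$, and $H^2\le d_{TV}\le H$. Put
\[
k=\lceil\log_2(1/H)\rceil+4,\qquad n_0=k^{1/4}/\Psi .
\]
Since $s_j\le\min(H^2,4^{-j})$, we have
\begin{equation}\label{eq:range}
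H\le\Psi\le k^{1/4}H,\qquad n_0\ge 1/H .
\end{equation}

By \emph{votes with margin $\delta$} we mean features $\pm1$ with mean $\delta$ under $P$ and $-\delta$ under $Q$. In that case $|\rho|=\delta$, so $H=\delta$, $\Psi^4=\delta^4(\lfloor\log_2(1/\delta)\rfloor+1)$ and $n_0\asymp1/\delta$.

\subsection{Main Theorems}

\begin{assumption}
The cells of the clean image are independent. They all have law $P$ if candidate $A$ is the true one, and they all have law $Q$ if candidate $B$ is. The laws $P$ and $Q$ are known.
\end{assumption}

This is a probabilistic form of the average distribution assumption of \cite{CT}. It is in force throughout Section~\ref{sec:th}.

\begin{definition}[NOISE]
A contamination of level $\varepsilon$ of an image $x$ is any image that agrees with $x$ outside a connected, possibly empty, set of at most $\varepsilon N$ cells.
\end{definition}

\begin{definition}[MATCHING]
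A rule maps images to $\{A,B\}$ and may toss coins. It fails at level $\varepsilon$ if it names the wrong candidate on some contamination of level $\varepsilon$ of the clean image. It accommodates $\varepsilon$ if it fails with probability at most $1/100$, whichever candidate is true. The breakdown point $\varepsilon^*$ is the supremum of the levels in $[0,1]$ that some rule accommodates.
\end{definition}

\begin{theorem}\label{th:main}
For every pair $P\ne Q$ and every $n\ge Cn_0$,
\[
c\,\Psi\le\varepsilon^*\le C\,\Psi .
\]
\end{theorem}

The two inequalities are proved as Theorems~\ref{th:rule} and~\ref{th:coupling}. We first locate the two classical schemes.

\begin{observation}\label{obs:global}
Let $n\ge1/H$ and let $f$ be bounded. A global rule that names $A$ exactly when $\sum_v f(x_v)$ exceeds a fixed threshold accommodates only levels below $12d_{TV}$.
\end{observation}

\begin{proof}
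Put $D=\lceil2d_{TV}N\rceil\le3d_{TV}N$ and $o=\sup f-\inf f$. We may assume $4D\le N$ and $o>0$. Couple the two clean images cell by cell so that, with probability at least $1/2$, they differ in at most $D$ cells. Their totals then differ by at most $Do$.

In a fixed connected set of $4D$ cells, at least $3D$ cells agree. So the room there for raising the total of the $B$-image and the room for lowering that of the $A$-image add up to at least $3Do$. One of them exceeds $Do$. The order of the two totals can therefore be reversed, and the rule fails for one of the candidates.
\end{proof}

For $r(G)$ we use the aligned $\ell\times\ell$ squares contained in $\Lambda$ as regions. The next theorem is the counting argument of \cite{CT}, applied to connected sets.

\begin{theorem}\label{th:regional}
Suppose that $G$ errs with probability at most $1/4$ on a clean $\ell\times\ell$ region, whichever candidate is true. If $n\ge20\ell$, then $r(G)$ accommodates $1/(512\ell)$. For the likelihood ratio test one may take $\ell=\lceil2/H\rceil$.
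\end{theorem}

\begin{proof}
There are $K\ge\max(400,N/4\ell^2)$ regions. By Hoeffding's inequality, at least $5K/8$ of them are decided correctly on the clean image, except with probability $e^{-K/32}$.

A connected set $S$ is traversed by a walk of at most $2|S|$ steps, and $\ell$ consecutive steps meet at most four regions. If $|S|\le N/(512\ell)$, then $S$ meets at most $8|S|/\ell+4<K/8$ regions. So the majority stays correct. By \eqref{eq:hell}, the likelihood ratio test errs with probability at most $(1-H^2/2)^{\ell^2}\le e^{-2}$.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:regional}, with \eqref{eq:range}, give the following.

\begin{corollary}\label{cor:near}
Let $n\ge Cn_0$. Regional matching with the likelihood ratio test accommodates $c\,\varepsilon^*/\log^{1/4}(2/H)$.
\end{corollary}

\begin{corollary}\label{cor:votes}
For votes with margin $\delta\le1/2$ and $n\ge C/\delta$, we have $\varepsilon^*\asymp\delta\log^{1/4}(1/\delta)$.
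\end{corollary}

\subsection{Further Improvement by Challenging Ribbons}

\begin{theorem}\label{th:rule}
If $n\ge Cn_0$, there is a rule that accommodates $c\Psi$. Given the values $\rho(x_v)$ and constants that depend only on $P$ and $Q$, it can be evaluated in $N\exp(O(k^{3/4}))=N^{1+o(1)}$ arithmetic operations.
\end{theorem}

We begin with the geometry. Let $a,b\ge1$ be powers of two and let $\ell=ab^2$. A \emph{box} is an aligned $a\times a$ square; the cell $v$ lies in the box with index $\lfloor v/a\rfloor\in\mathbb Z^2$. A \emph{region} is an aligned $\ell\times\ell$ square.

\begin{definition}[RIBBON]
A ribbon consists of points $z_0,\dots,z_b\in\mathbb Z^2$ with $|z_i-z_{i-1}|_\infty\le b$, and widths $w_1,\dots,w_b\in\{1,\dots,b\}$. It covers every box whose index is within sup-distance $w_i$ of the segment $[z_{i-1},z_i]$ for some $i$. Its weight is
\[
\sum_{i=1}^b w_i+\sum_{i=1}^{b-1}|z_{i+1}-2z_i+z_{i-1}|_1\ \ge\ b .
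\]
A challenge in a region $R$ is a set of ribbons, each covering some box of $R$. Its weight is the sum of their weights. It annuls the cells of $R$ that they cover.
\end{definition}

\begin{lemma}\label{lem:count}
A challenge of weight $t$ annuls at most $20a^2bt$ cells. A region has at most $e^{16t}$ challenges of weight $t$.
\end{lemma}

\begin{proof}
Consider a segment of width $w$ whose horizontal extent is at least its vertical extent. It covers boxes in at most $b+2w+1\le4b$ columns, and at most $4w+1\le5w$ boxes in each. The other case is symmetric. This proves the first claim.

For a ribbon of weight $t$ there are at most $25b^4$ choices of $z_0$ and $9b^2$ choices of $z_1$. The rest is determined by the widths and second differences. These form an integer vector with at most $3b$ coordinates and $\ell_1$-norm $t$, and there are at most $2^{3b}2^{3b+t}$ such vectors. As $b\le t$, there are at most $2^{21t}$ ribbons of weight $t$. Summing over the compositions of $t$ gives at most $2^{22t}\le e^{16t}$ challenges.
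\end{proof}

The next lemma says that a walk can be covered by light ribbons at most scales. Its proof averages over starting points, in the manner of the shifting strategy of \cite{HMa} used in \cite{CT}.

\begin{lemma}\label{lem:cover}
Let $\gamma$ be a closed lattice walk of $L$ steps, which may pause. There are numbers $\beta_h\ge0$, $h\ge0$, with $\sum_h\beta_h^2\le49$ and the following property. Whenever $ab=2^h$ and $\ell=ab^2$ divides $L$, the walk can be cut into pieces of $\ell$ steps, each covered by one ribbon, so that the total weight of these ribbons is at most
\[
\frac La\Big(\frac6b+2\beta_h\Big).
\]
\end{lemma}

\begin{proof}
Extend $\gamma$ periodically and let $t$ be uniform modulo $L$. With Euclidean norms, put
\begin{gather*}
\Delta_g(t)=\gamma(t+2^g)-2\gamma(t)+\gamma(t-2^g),\qquad \alpha_g^2=4^{-g}\,\E|\Delta_g(t)|^2,\\
E_g=4^{-g}\,\E|\gamma(t+2^g)-\gamma(t)|^2 .
\end{gather*}
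The parallelogram law gives $\alpha_g^2=4(E_g-E_{g+1})$. Hence $\sum_{g\ge0}\alpha_g^2\le4E_0\le4$. Define $\beta_h=\sum_{g=0}^h2^{-(h-g)/2}\alpha_g$. By Young's inequality, $\sum_h\beta_h^2\le49$.

Starting at a uniformly random time, cut the walk into pieces of $\ell$ steps. Cut each piece into $b$ arcs of $2^h$ steps. Within a piece, let $z_0,\dots,z_b$ be the box indices of the endpoints of its arcs. Let $e_i$ be the largest distance between the $i$th arc and the linear interpolation of its endpoints, compared at equal times.

Every box visited by this arc is within sup-distance $e_i/a+1$ of $[z_{i-1},z_i]$, and within sup-distance $b$ of $z_{i-1}$. So the widths $w_i=\min(b,\lceil e_i/a\rceil+1)$ give a ribbon that covers the piece.

Refining the interpolation of an arc from spacing $2^{g+1}$ to spacing $2^g$ moves it by at most the maximum of $|\Delta_g|$ over fewer than $2^{h-g}$ uniformly distributed times. That maximum has mean at most $2^{(h-g)/2}2^g\alpha_g$. Therefore
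\[
\E w_i\le2+b\sum_{g<h}2^{-(h-g)/2}\alpha_g .
\]
Allowing for rounding, we also have $\E|z_{i+1}-2z_i+z_{i-1}|_1\le4+\sqrt2\,b\alpha_h$. Each of the $L/(ab)$ arcs thus contributes at most $6+2b\beta_h$ to the expected weight. Some starting time does at least as well as the average.
\end{proof}

\paragraph{The scales.}
If $\Psi<256H$, Theorem~\ref{th:rule} follows from Theorem~\ref{th:regional}. Assume from now on that $\Psi\ge256H$. Let $a_0$ be the power of two in $[4/\Psi,8/\Psi)$. For each $j$ with $s_j>0$ put
\[
a_j=2^{-j}a_0,\qquad b_j=\text{the power of two in }[\Psi^2/s_j,\,2\Psi^2/s_j),\qquad \ell_j=a_jb_j^2 .
\]
Let $J$ be the set of indices $j$ with
\[
a_j\ge1,\qquad s_j^2\ge\Psi^4/(8k),\qquad \ell_j\le1/H .
\]

Little of the sum $\sum s_j^2$ is lost outside $J$. If the first condition fails, then $2^{-j}<\Psi/4$; since $s_j^2\le16^{-j}$, these indices contribute at most $\Psi^4/240$. At most $k$ indices satisfy the first condition, so those among them that fail the second contribute at most $\Psi^4/8$. If the third fails, then $s_j^2<32\cdot2^{-j}\Psi^3H\le2^{-j}\Psi^4/8$, which contributes at most $\Psi^4/4$. Thus
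\begin{equation}\label{eq:J}
\sum_{j\in J}s_j^2\ge\Psi^4/2 .
\end{equation}

\paragraph{The regional score.}
Fix $j\in J$, drop the index from $a,b,\ell,s$, and put $\sigma=\sqrt s$. Give a feature the score
\[
\xi=\rho\,\mathbf 1\{|\rho|\le2^{-j}\}-\mu,
\]
where the constant $\mu$ makes $\E_M\xi=0$. Then
\begin{equation}\label{eq:xi}
|\xi|\le2^{1-j}\le a\Psi\le\sigma\ell,\qquad \E_M\xi^2\le s,\qquad \E_P\xi=s=-\E_Q\xi .
\end{equation}
Write $\xi(D)$ for the sum of the scores over a set $D$ of cells. Let $\varphi$ be truncation to $[-4\sigma\ell,4\sigma\ell]$. The \emph{price} of a challenge is $70a\Psi$ times its weight.

In each region $R$, candidate $B$ files a challenge $\cB$, and then $A$ files a challenge $\cA$. Each pays the price to the other, and the cells not annulled are counted. The score of the region is the value of this game:
\[
W_R(x)=\min_{\cB}\max_{\cA}\Big[\varphi\big(\xi(R\setminus(\cA\cup\cB))\big)+\price(\cB)-\price(\cA)\Big].
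\]
Here removing a challenge from $R$ means removing the cells that it annuls. Either candidate may file the empty challenge, so $|W_R|\le4\sigma\ell$.

\begin{lemma}\label{lem:score}
The regional score has the following properties.
\begin{enumerate}
\item If $x$ and $x'$ agree on $R\setminus\cC$ for a challenge $\cC$, then $|W_R(x)-W_R(x')|\le2\price(\cC)$.
\item $\E_PW_R-\E_MW_R\ge s\ell^2/4$ and $\E_QW_R-\E_MW_R\le-s\ell^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, let $\cB$ be optimal for $x$, and let $B$ file $\cB\cup\cC$ on $x'$. For any reply $\cA$, the payoff exceeds that of the pair $(\cB,\cA\cup\cC)$ on $x$ by at most $2\price(\cC)$. So $W_R(x')\le W_R(x)+2\price(\cC)$. Now exchange $x$ and $x'$.

For item 2, first let the cells have law $M$. Suppose a challenge of weight $t$ annuls the set $D$. By \eqref{eq:xi}, Lemma~\ref{lem:count} and the inequality $e^u\le1+u+u^2$ for $|u|\le1$,
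\[
\E_M\exp\big(\pm\xi(D)/(a\Psi)\big)\le\exp\big(|D|s/(a\Psi)^2\big)\le e^{40t}.
\]
So $|\xi(D)|$ exceeds the price with probability at most $2e^{-30t}$. The probability that this happens for some challenge is at most $\sum_{t\ge b}2e^{-14t}\le e^{-12b}$. If it happens for none, neither candidate can gain against the empty challenge, and $W_R=\varphi(\xi(R))$. Hence the difference $F=W_R-\varphi(\xi(R))$ satisfies
\[
(\E_MF^2)^{1/2}\le8\sigma\ell e^{-6b}.
\]
The $\chi^2$-divergence of $P^{\otimes\ell^2}$ from $M^{\otimes\ell^2}$ is $(1+H^2)^{\ell^2}-1\le2H^2\ell^2$. Also $H\le\Psi\le\sigma\sqrt b$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
|\E_PF-\E_MF|\le12\sqrt b\,e^{-6b}s\ell^2\le s\ell^2/4 .
\end{equation}

Now switch the cells of $R$ from law $M$ to law $P$ one at a time. At one such step, let $U$ be the total score of the other cells and put $g(u)=\E\varphi(U+u)$. We have $|\E U|\le s\ell^2\le\sigma\ell$, since $\sigma\ell\le H\ell\le1$. We also have $\operatorname{Var}U\le2\sigma^2\ell^2$, since $P\le2M$. So $|U|\le3\sigma\ell$ with probability at least $1/2$, and $g$ has slope at least $1/2$ on $[-\sigma\ell,\sigma\ell]$. The step raises the mean of $\varphi(\xi(R))$ by
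\[
\E_M[\rho\,g(\xi)]=\E_M\big[\rho\,(g(\xi)-g(-\mu))\big]\ge s/2 .
\]
Summing over the $\ell^2$ cells and using \eqref{eq:err} proves the claim for $P$. The proof for $Q$ is the same, with the signs reversed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rule}]
For $j\in J$ let $T_j=\sum_R(W_R-\E_MW_R)$, summed over the regions of side $\ell_j$ contained in $\Lambda$. The rule names $A$ if
\[
T=\sum_{j\in J}s_jT_j
\]
is positive, and $B$ otherwise. We treat the case where $A$ is true. The other case follows from the same estimates.

\emph{The clean image.} The regions of each scale cover at least $N/4$ cells. By Lemma~\ref{lem:score} and \eqref{eq:J}, $\E_PT\ge\Psi^4N/32$. By Hoeffding's lemma, $T_j-\E_PT_j$ is sub-Gaussian with parameter $4n\sqrt{s_j}$. By H\"older's inequality these parameters are subadditive, whatever the dependence between the scales. So $T-\E_PT$ has parameter at most
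\[
4n\sum_{j\in J}s_j^{3/2}\le4n\,\Psi^4\,\frac{(8k)^{1/4}}{\Psi}\le7\,n\,n_0\Psi^4 .
\]
Thus $T>\Psi^4N/64$, except with probability $\exp(-cn^2/n_0^2)\le1/100$.

\emph{The effect of noise.} Let $x'$ agree with $x$ outside a nonempty connected set $S$. Take a closed walk through $S$. Add pauses until its length $L$ is a positive multiple of every $\ell_j$, $j\in J$; this can be done with $L\le2|S|+1/H$. Write $a_jb_j=2^{h_j}$ and apply Lemma~\ref{lem:cover} at each scale.

In each region, take as a challenge the ribbons of the pieces that visit it. A piece visits at most four regions, so item 1 of Lemma~\ref{lem:score} gives
\[
|T_j(x)-T_j(x')|\le560\,\Psi L\,(6/b_j+2\beta_{h_j}).
\]
We have $\sum_js_j/b_j\le\sum_js_j^2/\Psi^2\le\Psi^2$. Indices with the same value of $h_j$ have distinct $b_j$. So their $s_j$ add up to at most four times the largest of them. By the Cauchy--Schwarz inequality, $\sum_js_j\beta_{h_j}\le4\Psi^2\cdot7$. Altogether
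\[
|T(x)-T(x')|\le35000\,\Psi^3\,(2|S|+1/H).
\]
By \eqref{eq:range}, $1/H\le(n_0/n)^2\Psi N$. So the right side is below $\Psi^4N/64$ when $|S|\le c\Psi N$ and $n\ge Cn_0$. The decision is then unchanged.

\emph{The cost of evaluation.} A challenge priced above $8\sigma\ell$ is worse than the empty one. Hence only challenges of weight at most $b^{3/2}$ need be examined. For $j\in J$ we have $b_j\le2\sqrt{8k}$. By Lemma~\ref{lem:count}, each game has $\exp(O(k^{3/4}))$ relevant pairs of moves. Finally, $|J|\le k=O(\log n)$.
\end{proof}

\subsection{The Limit to Improvement}

\begin{theorem}\label{th:coupling}
Let $n\ge1/H$. There is a coupling of $X^+\sim P^{\otimes N}$ and $X^-\sim Q^{\otimes N}$ under which they agree outside a random connected set $S\subseteq\Lambda$ with $\E|S|\le C\Psi N$. Consequently, the two failure probabilities of any rule at level $\varepsilon$ add up to at least $1-C\Psi/\varepsilon$.
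\end{theorem}

The plan is to pass to Gaussian cells, and then to sweep the difference of their means onto a random curve by means of a martingale. The following lemma of Maurey shows that such a sweep leaves both laws intact. It is contained in the proof of \cite[Proposition 9]{EL}.

\begin{lemma}\label{lem:maurey}
Let $Z$ be a continuous martingale in $\mathbb R^d$ on a bounded time interval. Suppose it has a deterministic initial value $\theta$, final value $Z_*$, and quadratic variation matrix $\Gamma\le I$ almost surely. Let $\Xi$ be an independent standard Gaussian vector. Then
\[
Y^\pm=\pm Z_*+(I-\Gamma)^{1/2}\Xi
\]
have the laws $\mathcal N(\pm\theta,I)$. They agree outside the support of $Z_*$.
\end{lemma}

\begin{proof}
Integrating out $\Xi$ gives
\[
\E e^{\mathrm i\langle u,Y^\pm\rangle}=e^{-|u|^2/2}\,\E\exp\big(\pm\mathrm i\langle u,Z_*\rangle+\langle u,\Gamma u\rangle/2\big).
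\]
The last exponential is the final value of a bounded martingale that starts at $e^{\pm\mathrm i\langle u,\theta\rangle}$.
\end{proof}

Next we express arbitrary features through votes of random margins.

\begin{lemma}\label{lem:votes}
There are a random label $\lambda$, a margin $\delta=\delta(\lambda)\in[0,1]$ and features $F(\lambda,\pm1)$ with the following properties. If a vote $X\in\{\pm1\}$ has conditional mean $\delta$ given $\lambda$, then $F(\lambda,X)\sim P$. If it has conditional mean $-\delta$, then $F(\lambda,X)\sim Q$. Moreover $\E[\delta^2;\delta\le t]\le2V(t)$ for all $t$.
\end{lemma}

\begin{proof}
Let $m=\E_M\max(\rho,0)>0$. For features $\omega,\omega'$ with $\rho(\omega)=\alpha>0$ and $\rho(\omega')=-\alpha'<0$, let $M_{\omega\omega'}$ give them the masses $\alpha'/(\alpha+\alpha')$ and $\alpha/(\alpha+\alpha')$. On $\{\rho\ne0\}$, the measure $M$ is the mixture of these laws with weights $m^{-1}(\alpha+\alpha')M(d\omega)M(d\omega')$.

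Since $\rho$ has mean zero under $M_{\omega\omega'}$, the measures $(1\pm\rho)M_{\omega\omega'}$ are probability laws. On $\{\rho\ne0\}$, $P$ and $Q$ are their mixtures with the same weights. The common part of $P$ and $Q$ on $\{\rho=0\}$ is produced with margin $0$.

Given the pair $(\omega,\omega')$, proceed as follows. With probability $2\min(\alpha,\alpha')/(\alpha+\alpha')$, take $\delta=\max(\alpha,\alpha')$, and let the votes $+1,-1$ produce $\omega,\omega'$ respectively. Otherwise take $\delta=0$, and produce the feature with the smaller $|\rho|$. This yields the laws $(1\pm\rho)M_{\omega\omega'}$. Finally,
\[
\E[\delta^2;\delta\le t]\le\frac2m\iint\alpha\alpha'\big(\alpha\mathbf 1_{\alpha\le t}+\alpha'\mathbf 1_{\alpha'\le t}\big)\,M(d\omega)M(d\omega')=2V(t).\qedhere
\]
\end{proof}

Give the cells independent labels, the same in both images, and let $\delta_v$ be their margins. It remains to couple the votes.

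Call $v$ \emph{strong} if $\delta_v>1/2$; this has probability at most $8H^2$. Strong cells will be put into $S$, and we set $\theta_v=0$ for them. For the other cells, choose $\theta_v\ge0$ so that the sign of an $\mathcal N(\theta_v,1)$ variable has mean $\delta_v$. Then $\delta_v\le\theta_v\le2\delta_v$, and so
\[
\tilde V(t):=\E[\theta_v^2;\theta_v\le t]\le8V(t)\le8H^2 .
\]

Let $c_0\le1/5$ be a small absolute constant, to be fixed below. If $c_0/\Psi<2$, the choice $S=\Lambda$ suffices. Otherwise let $\ell$ be the largest power of two not exceeding $c_0/\Psi$. We work in one $\ell\times\ell$ \emph{tile}.

A \emph{scale} is now a number $w\in\{1,2,4,\dots,\ell/2\}$. Let $B_w(v)$ be the aligned $w\times w$ square containing $v$, and put
\[
d_w=24V(5wH),\qquad f_w=d_w/(24\Psi^2).
\]
The numbers $5wH$ lie in distinct intervals $(2^{-j-1},2^{-j}]$ with $j\ge0$. Therefore
\begin{equation}\label{eq:f}
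\sum_wf_w^2\le1,\qquad \ell^2d_w\le24c_0^2f_w .
\end{equation}

The $\theta_v$ may be very uneven. The next lemma evens them out by spreading each cell over a square around it.

\begin{lemma}\label{lem:spread}
Depending on $(\theta_v)$, one can choose $w_v\in\{1,2,4,\dots,\ell\}$ and, when $w_v<\ell$, probability vectors $\pi_v$ supported on $B_{w_v}(v)$, such that
\begin{enumerate}
\item $\sum_{v:\,w_v\le w}\theta_v^2\pi_v(z)\le d_w$ for every scale $w$ and every cell $z$;
\item $\E[\theta_vw_v]\le CH$ for every cell $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\theta_v=0$, put $w_v=\ell$. Otherwise call $v$ \emph{light} at scale $w$ if
\[
\sum_{u\in B_w(v):\ \theta_u\le\theta_v}\theta_u^2\le3w^2\tilde V(\theta_v).
\]
Let $w_v$ be the least power of two such that $v$ is light at all scales $w\ge w_v$. Then $w_v\le\ell$.

In an aligned $w\times w$ square, consider the light cell with the largest $\theta_v$. It has $\theta_v^2\le24w^2H^2$. So the values $\theta_u^2$ of all light cells of the square add up to at most $3w^2\tilde V(5wH)\le w^2d_w$.

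We now distribute the masses $\theta_v^2$ in increasing order of $w_v$. At stage $w$, each cell has capacity $d_w$, which is nondecreasing in $w$. The cells $v$ of an aligned $w\times w$ square with $w_v\le w$ are light at scale $w$, so their total mass is within the total capacity of the square. All mass placed in the square at earlier stages came from these cells. So there is room for the cells with $w_v=w$. This proves item 1.

For item 2, condition on $\theta_v>0$ and put $w_*=\theta_v/\tilde V(\theta_v)^{1/2}\ge1$. If $w\ge w_*$, the term $u=v$ of the sum above is at most $w^2\tilde V(\theta_v)$. The rest of the sum has mean at most $w^2\tilde V(\theta_v)$ and variance at most $w^2\theta_v^2\tilde V(\theta_v)$. By Chebyshev's inequality, $v$ fails to be light at scale $w$ with probability at most $w_*^2/w^2$. Hence
\[
\E[w_v\mid\theta_v]\le1+\sum_w2w\min(1,w_*^2/w^2)\le9w_* .
\]
Since $\tilde V$ is nondecreasing and right-continuous, we obtain
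\[
\E[\theta_vw_v]\le9\int\tilde V^{-1/2}\,d\tilde V\le18\,\tilde V(\infty)^{1/2}\le CH.\qedhere
\]
\end{proof}

\paragraph{The random curve.}
Condition on the labels. Glue the top of the tile to its bottom, and write its cells as $z=(i_z,y_z)$, with column $i_z$ and height $y_z\in\mathbb Z/\ell\mathbb Z$. Let $g_\tau$ be the density of $\mathcal N(0,\tau)$ reduced modulo $\ell$. For $\tau\ge1$ and real $\zeta$,
\begin{equation}\label{eq:heat}
\sup|g_\tau'|\le C/\tau,\qquad\sum_y|g_\tau'(y-\zeta)|\le C/\sqrt\tau .
\end{equation}
The first bound follows from the Fourier series of $g_\tau$. The second follows from the same bound for the Gaussian density on the line. The Fourier series also gives $1/2\le\ell g_\tau\le2$ for $\tau\ge\ell^2/2$.

Let the time $\tau$ run downward from $\ell^2$ to $1$. Let $\gamma_\tau=(\gamma_\tau(i))_i$ be the continuous centered Gaussian process with independent increments that starts at $0$ and has covariance rate
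\[
K_\tau(i,i')=\exp\big(-f_w^2(i-i')^2/\tau\big)\qquad\text{for } w^2\le\tau<4w^2 .
\]
This matrix is positive semidefinite with unit diagonal. So each $\gamma_\tau(i)$ is a standard Brownian motion in the time $\ell^2-\tau$. Bounding the row sums gives, for the operator norm,
\begin{equation}\label{eq:K}
f_w\|K_\tau\|\le f_w+\sqrt{\pi\tau}\le3\sqrt\tau .
\end{equation}
By \eqref{eq:f}, the final curve has bounded mean square slope:
\begin{equation}\label{eq:slope}
\E\big(\gamma_1(i+1)-\gamma_1(i)\big)^2\le\sum_w\int_{w^2}^{4w^2}\frac{2f_w^2}{\tau}\,d\tau\le3 .
\end{equation}

If $w_v=\ell$, let $Z_\tau(v)=\theta_v$ at all times. Otherwise put
\[
Z_\tau(v)=c_v\theta_v\sum_z\pi_v(z)\,g_\tau\big(y_z-\gamma_\tau(i_z)\big)\qquad\text{for }\tau\ge w_v^2,
\]
and keep $Z_\tau(v)$ constant afterwards. The constant $c_v\le2\ell$ is chosen so that $Z_{\ell^2}(v)=\theta_v$. Since $g_\tau$ solves the heat equation, $Z$ is a continuous martingale with nonnegative coordinates.

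\begin{lemma}\label{lem:qv}
If $c_0$ is small enough, the quadratic variation matrix of $Z$ is at most $I/2$ almost surely.
\end{lemma}

\begin{proof}
Fix a vector $u$. Define $\tilde u\ge0$ by $\tilde u(z)^2=\sum_{v:\,w_v<\ell}u_v^2\pi_v(z)$, so that $|\tilde u|\le|u|$. For $w^2\le\tau<4w^2$, It\^o's formula gives
\[
d\langle u,Z_\tau\rangle=-\sum_i\Big(\sum_yU_w(i,y)\,g_\tau'(y-\gamma_\tau(i))\Big)d\gamma_\tau(i),
\]
where $U_w(z)=\sum_{v:\,w_v\le w}u_vc_v\theta_v\pi_v(z)$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:spread} and \eqref{eq:f},
\[
U_w(z)^2\le4\ell^2d_w\,\tilde u(z)^2\le96c_0^2f_w\,\tilde u(z)^2 .
\]
Put $e_{i,\tau}(y)=\tau^{3/4}|g_\tau'(y-\gamma_\tau(i))|$. By \eqref{eq:K}, the quadratic variation of $\langle u,Z\rangle$ is at most
\[
288c_0^2\sum_i\int_1^{\ell^2}\big\langle\tilde u(i,\cdot),e_{i,\tau}\big\rangle^2\,\frac{d\tau}\tau .
\]
Whatever the trajectory of $\gamma$, \eqref{eq:heat} gives
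\[
0\le\langle e_{i,\tau},e_{i,\tau'}\rangle\le C(\tau/\tau')^{1/4}\qquad\text{for }\tau\le\tau' .
\]
This Gram kernel has bounded row integrals with respect to $d\tau/\tau$. By Schur's test, the map $p\mapsto(\langle p,e_{i,\tau}\rangle)_\tau$ from $\mathbb R^\ell$ to $L^2(d\tau/\tau)$ has norm at most $C$. So the quadratic variation is at most $Cc_0^2|u|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coupling}]
After $\tau$ reaches $1$, let the coordinates of $Z$ continue for a time $1/2$ as independent Brownian motions absorbed at $0$. Call $v$ a \emph{survivor} if its final value is positive. By the reflection principle, this has conditional probability at most $2Z_1(v)$.

By Lemma~\ref{lem:qv}, the total quadratic variation is at most $I$. Lemma~\ref{lem:maurey} gives vectors $Y^\pm\sim\mathcal N(\pm\theta,I)$ that differ only at survivors. Use their signs as the votes of the cells that are not strong, and draw the votes of the strong cells independently. By Lemma~\ref{lem:votes}, we obtain the two required images on the tile. They differ only at survivors and strong cells.

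We now connect these cells. On the glued tile, join the successive cells $(i,\lfloor\gamma_1(i)\rfloor)$ by shortest lattice paths, and call the result the \emph{trail}. By \eqref{eq:slope}, its expected size is at most $4\ell$. Attach every survivor and every strong cell to the trail by a shortest lattice path.

A strong cell costs at most $\ell$ new cells. A cell with $w_v=\ell$ that is not strong costs at most $2\theta_vw_v$ in expectation. Now let $w=w_v<\ell$, and write $\|\cdot\|$ for the distance to $\ell\mathbb Z$. For every $z\in B_w(v)$, the distance $D_v$ from $v$ to the trail satisfies
\[
D_v\le3w+\|y_z-\gamma_{w^2}(i_z)\|+|\gamma_1(i_z)-\gamma_{w^2}(i_z)| .
\]
The last term is independent of $\gamma_{w^2}$ and has mean at most $w$. Modulo $\ell$, the variable $\gamma_{w^2}(i_z)$ has density at most $2/\ell$. Also $\int_0^\ell g_{w^2}(y)\|y\|\,dy\le w$. Applying these facts to each term of $Z_1(v)=Z_{w^2}(v)$, we find that the expected cost of $v$ is at most
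\[
\E[2Z_1(v)D_v]\le2\cdot2\ell\theta_v\cdot\frac2\ell\cdot5w=40\,\theta_vw_v .
\]

Add the border cells of the tile. The resulting set is connected in the plane, because the trail meets the border and every step across the glued edge starts and ends on the border. Average over the labels and use Lemma~\ref{lem:spread}. Since $\ell H\le1$, the expected size of the set is at most
\[
8\ell+C\ell^2H+8H^2\ell^3\le C\ell .
\]

Cover $\Lambda$ by $\lceil n/\ell\rceil^2\le4N/\ell^2$ tiles and treat them independently. The union of their sets is connected through the borders. Move each of its cells to the nearest cell of $\Lambda$. This keeps the union connected, fixes its cells in $\Lambda$, and does not increase its size. We obtain $S$ with $\E|S|\le CN/\ell\le C\Psi N$.

With probability at least $1-C\Psi/\varepsilon$ we have $|S|\le\varepsilon N$. Then $X^-$ is both a clean image of $B$ and a contamination of a clean image of $A$. Whatever a rule answers on $X^-$, it fails for one of the candidates.
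\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Conclusion and Discussion}\label{sec:cd}

\subsection{Conclusion}

\subsubsection{Three levels of robustness}

Table~\ref{tb} evaluates Observation~\ref{obs:global} and Theorems~\ref{th:regional} and~\ref{th:main} in three models, each with $H\asymp\delta$. In the first, a cell reveals the true candidate with probability $\delta^2$ and is blank otherwise. There $s_j=0$ for $j\ge1$. For grey levels we have $\rho(y)=\tanh(\delta y)$, and $s_j\asymp\delta^2$ whenever $2^{-j}\ge\delta$.

\begin{table}[ht]
\centering
\caption{Orders of the accommodated noise level for small $\delta$ and $n\ge Cn_0$}\label{tb}
\medskip
\begin{tabular}{|l|c|c|c|}\hline
Cells & Global sum & $r(G)$ of Theorem~\ref{th:regional} & Best rule\\
 & (at most) & (at least) & (exact order)\\ \hline
Rare decisive clues & $\delta^2$ & $\delta$ & $\delta$\\ \hline
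Votes with margin $\delta$ & $\delta$ & $\delta$ & $\delta\log^{1/4}(1/\delta)$\\ \hline
Grey levels $\mathcal N(\pm\delta,1)$ & $\delta$ & $\delta$ & $\delta\log^{1/4}(1/\delta)$\\ \hline
\end{tabular}
\end{table}

For independent cells, this gives a precise form to the expectation of \cite{CT} that regional matching is robust for general features. Up to a constant, it is never worse than a global sum of bounded scores, and it can be polynomially better. By Corollary~\ref{cor:near}, no rule beats it by more than a factor $C\log^{1/4}(2/H)$.

\subsubsection{The choice of region size}

Chen and Tokuda describe a tradeoff: small regions confine the noise, but a region must be large enough to be decided correctly. For connected noise, Theorem~\ref{th:regional} balances the two at side about $1/H$. The rule of Theorem~\ref{th:rule} uses many sizes at once. It gains because, by Lemma~\ref{lem:cover}, a connected set of given size cannot bend sharply at all of them. The gain is asymptotic, and our constants are far too poor to suggest an advantage for images of practical size.

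\subsection{Discussion}

\subsubsection{What if the noise is thick?}

\begin{corollary}
Restrict the noise to connected unions of $m\times m$ blocks, placed anywhere in $\Lambda$ and allowed to overlap. For all sufficiently large $n$ divisible by $m$, the breakdown point has the order of $\Psi$ computed for the pair $P^{\otimes m^2},Q^{\otimes m^2}$. For votes with $\delta m\le1/2$, this order is $\delta m\log^{1/4}(1/(\delta m))$.
\end{corollary}

\begin{proof}
Regard the aligned $m\times m$ squares as cells. Every connected set of squares is an admissible noise area. Conversely, the squares meeting an admissible area $S$ form a connected set. Each of them equals or touches, possibly at a corner, a square that contains at least $m^2/4$ cells of $S$. So there are at most $36|S|/m^2$ of them, and Theorem~\ref{th:main} gives the first claim.

For votes, \eqref{eq:hell} shows that the product pair has $H^2\le2\delta^2m^2$. The upper bound then follows from \eqref{eq:range}. For the lower bound, replace each square by its majority, leaving out one cell if $m$ is even. These majorities are votes with margin of order $\delta m$, and Theorem~\ref{th:rule} applies to them.
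\end{proof}

\subsubsection{What if a grey level is to be estimated?}

\begin{corollary}
Let the cells be independent $\mathcal N(\theta,1)$ variables with $\theta\in\mathbb R$ unknown. Let $\varepsilon\le c$, and let $n$ be large enough in terms of $\varepsilon$. The least error in $\theta$ that can be guaranteed with probability $0.98$, against connected noise of level $\varepsilon$, has order $\varepsilon/\log^{1/4}(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Let $\eta=C\varepsilon/\log^{1/4}(1/\varepsilon)$, and let $\delta$ be the mean sign of an $\mathcal N(\eta,1)$ variable. Our rule for votes with margin $\delta$ accommodates $\varepsilon$ and is monotone in each vote. Let $\hat\theta$ be the supremum of those $t$ for which it names $A$ on the signs of $x_v-t$. With probability at least $0.98$, it names $A$ at $t=\theta-\eta$ and $B$ at $t=\theta+\eta$, whatever the noise. Then $|\hat\theta-\theta|\le\eta$.

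Conversely, an estimator with error below $\eta'$ distinguishes the two laws $\mathcal N(\pm\eta',1)$. For small $\eta'$ this pair has $\Psi\le C\eta'\log^{1/4}(1/\eta')$. Theorem~\ref{th:coupling} rules this out for $\eta'=c\varepsilon/\log^{1/4}(1/\varepsilon)$.
\end{proof}

Against unrestricted noise the best error has order $\varepsilon$, which the median attains. So connectedness alone improves the rate.

\subsubsection{What is not covered?}

The proofs use independent, identically distributed cells and two candidates. They do not apply as they stand to the dependent features that principal component analysis extracts from real faces. We also do not know whether, for votes, the ratio $\varepsilon^*/(\delta\log^{1/4}(1/\delta))$ converges as $n\to\infty$ and then $\delta\to0$.

\section{Example: Black and White Flags}\label{sec:flag}

Chen and Tokuda illustrate their theory with a flag that must be recognized as mostly white or mostly black. Its pixels are votes with margin $\delta$, white standing for $A$. By Corollary~\ref{cor:votes}, the best rule accommodates the order $\delta\log^{1/4}(1/\delta)$. One might hope to reach this order with the original regional voting scheme by drawing the regions cleverly. This is impossible.

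\begin{theorem}
Let $\delta\le1/2$ and $n\ge1/\delta$. Partition $\Lambda$ into regions of any shapes and sizes. Let each region cast one vote, for its majority colour, and let the majority of the regions decide, with all ties broken by fair coins. Then there is a fixed connected set of at most $C\delta N$ cells with the following property. If white is the true candidate and this set is painted black, then black wins with probability at least $1/88$.
\end{theorem}

\begin{proof}
Put $p=10^4\delta$. If $p\ge1$, paint all of $\Lambda$. Otherwise let $\alpha$ be uniform on $[p/4,p/2]^2$ and let $U$ be independent and uniform on $[0,1)$. Let $S_0$ be the set of $v\in\Lambda$ for which $\langle\alpha,v\rangle+U$ has fractional part less than $p$.

Each row contains at most $4(pn/2+2)$ cells of $S_0$. From an interior cell of $S_0$, a step to the right or a step down stays in $S_0$. So the union $S$ of $S_0$ with the border of $\Lambda$ is connected, and $|S|\le2pN+12n\le C\delta N$.

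Each cell lies in $S_0$ with probability $p$. For $u\ne v$, the variable $\langle\alpha,v-u\rangle$ modulo $1$ has density at most $1+4/(p|u-v|_\infty)$. Hence
\[
\Pr(u,v\in S_0)\le p^2+4p/|u-v|_\infty .
\]
Fix a region $R$ with $q$ cells. Put $z=|S_0\cap R|$, $\zeta=z/\sqrt q$ and $\nu=p\sqrt q$. Since $\sum_{v\in R\setminus\{u\}}|u-v|_\infty^{-1}\le9\sqrt q$, we have $\E\zeta=\nu$ and $\operatorname{Var}\zeta\le37\nu$. We claim that, after $S_0$ is painted, $R$ votes white with probability at most $1/2$. Its margin is then $W-z$, where $W$ is the sum of the $q-z$ unpainted votes.

Suppose $\nu>1000$. By Chebyshev's inequality, $z<pq/2$ has probability at most $148/\nu$. Given $z\ge pq/2$, the event $W\ge z$ has probability at most $16/\nu^2$. The claim follows in this case.

Suppose $\nu\le1000$. If the votes were fair, then given $z$ the region would vote white with probability $\frac12-\frac12\Pr(-z<W\le z)$. The interval $(-z,z]$ contains $z$ most likely values of $W$, and it has probability at least $3/4$ when $z=\lceil2\sqrt q\rceil$. So its probability is at least $\min(1,\zeta)/4$. By the Cauchy--Schwarz inequality,
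\[
\E\min(1,\zeta)\ge\E\frac{\zeta}{1+\zeta}\ge\frac{\nu^2}{\E(\zeta+\zeta^2)}\ge\frac{\nu}{38+\nu}.
\]
By Pinsker's inequality, the margin $\delta$ changes any probability in $R$ by at most $\delta\sqrt q=10^{-4}\nu$. Since $10^{-4}\nu\le\nu/(8(38+\nu))$, the claim holds again.

Painting the border only helps black. So, with $K$ regions, we can fix $S$ so that the number $Y$ of white regions has mean at most $K/2$. Now $Y$ is a sum of independent indicators; let $\sigma^2$ be its variance. If $\sigma^2\le1/8$, Chebyshev's inequality gives $\Pr(Y>K/2)\le\Pr(Y-\E Y\ge1/2)\le1/2$.

Otherwise $\E(Y-\E Y)^4\le3\sigma^4+\sigma^2\le11\sigma^4$. H\"older's inequality then gives $\E|Y-\E Y|\ge\sigma/\sqrt{11}$. On the other hand, $\E|Y-\E Y|\le2\sigma\Pr(Y<\E Y)^{1/2}$. In both cases $\Pr(Y\le K/2)\ge1/44$. Allowing for a tie, black wins with probability at least $1/88$.
\end{proof}

The partition with a single region is national voting, which accommodates $\delta/4$ when $n\ge C/\delta$. So, against connected noise, no majority of majorities with one vote per region improves on the national vote by more than a constant factor. The multiscale rule of Theorem~\ref{th:rule} improves on it by a factor of order $\log^{1/4}(1/\delta)$, and that order is the best possible.

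\end{document}
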